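# The Cost of a Shared Subsample in Leave-One-Out Comparison of Many Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOO) can be scaled to large data by correcting cheap surrogates with a subsample of exact terms. To compare models, Magnusson et al. (2020) evaluate all of them on one shared subsample instead of tailoring a subsample to each pair. We determine how far this can be improved. We count exact terms, average errors over a known working distribution, and require every pairwise difference among $K$ models to be as accurate as with its own $m$ importance-sampled observations. In the worst case a shared subsample, even an adaptive one, needs $K(K-1)m$ terms, as many as separate subsamples. The optimal worst-case cost is between $2(K-1)m$ and $2(K-1)(m+1)$, and an unbiased estimator achieves the upper bound. Linear cost persists for arbitrary pairwise procedures: given the joint second moments of their errors, running at most $2(K-1)$ of them on average matches the mean squared error of all. This follows from a Kiefer–Wolfowitz-type theorem for randomized designs with arbitrarily correlated errors.

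## 1 INTRODUCTION

A data analysis often produces many candidate models, and we would like to compare each with each. Different comparisons can depend on different observations. Two models may disagree only about outliers, and two others only about one small group. When exact predictive scores are expensive, we must decide which model to score on which observation.

### 1.1 Leave-one-out cross-validation

Consider observations $y_1,\dots,y_n$ and $K\ge2$ models. The LOO term of observation $i$ under model $k$ is $\pi_{ik}=\log p_k(y_i\mid y_{-i})$, and $\mathrm{elpd}_k=\sum_i\pi_{ik}$. For a pair $e=\{a,b\}$ with $a<b$, write

$$\pi_{ie}=\pi_{ia}-\pi_{ib},\qquad D_e=\sum_i\pi_{ie},\qquad \sigma_e^2=\sum_i(\pi_{ie}-D_e/n)^2 .$$

The difference $D_e$ ranks the two models, and $\sigma_e$ is the usual measure of its variability (Vehtari et al., 2017; Sivula et al., 2020). An exact term may require a refit. Surrogates $\tilde\pi_{ik}$ are much cheaper. Examples are the log likelihood at a point estimate (plpd), WAIC and truncated importance sampling. A tilde will denote any quantity computed from surrogates.

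### 1.2 Subsampling LOO

Magnusson et al. (2019) sample observations with unequal probabilities, following Hansen and Hurwitz (1943). Magnusson et al. (2020) point out that this calls for a new subsample for every comparison. They instead combine the difference estimator with one simple random subsample, which serves every $D_e$ and $\sigma_e$. Their theory covers unbiasedness and convergence as $n\to\infty$, but not the cost of many comparisons. The recent diagnostics of Vehtari and Bockting (2026) concern the computational error of a single elpd.

Sampling tailored to comparisons also appears in active model evaluation (Sawade et al., 2012; Schnabel et al., 2016). There one label scores all models at once. In LOO, each model has to be paid for separately.

### 1.3 Designs for Many Comparisons

With independent errors and fractional sample sizes, a design of total size $d$ predicts every point of a $d$-parameter linear model as accurately as one direct observation (Kiefer and Wolfowitz, 1960). Integer versions are known as volumetric spanners (Hazan and Karnin, 2016), and can be found by exchange algorithms (Fedorov, 1972; Madan et al., 2019; Bhaskara et al., 2023). Xu (2019) applies optimal design to networks of pairwise differences. Schaden and Ullmann (2020) allocate Monte Carlo samples to subsets of models.

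For correlated errors, Pázman et al. (2022) use *virtual noise* to bound the performance of all exact designs by a convex program. They obtain the exact designs themselves heuristically.

### 1.4 Contributions and Limitations

We find the worst-case cost of all pairwise comparisons, with and without sharing, up to $K-1$ sampled observations. For unequal accuracy requirements it is governed by a maximum spanning tree. Sharing loses a factor of about $K/2$.

We then show that the cost stays linear in $K$ for arbitrary pairwise procedures, which may be adaptive, biased and correlated. For this we prove a design theorem for correlated errors, whose constant is optimal for general regression vectors. We also show that no such saving is possible in the worst case for the variances $\sigma_e^2$.

We count only exact terms, so the results matter when these are the main expense. The upper bounds need second-moment information about the errors. We do not bound the time needed to find the designs. The lower bounds assume that exact terms are learned only by evaluating them, and use artificial models outside the regular asymptotic setting of Magnusson et al. (2020).

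## 2 COMPARING MANY MODELS USING LOO

An *evaluation* reveals one entry $\pi_{ik}$. A *procedure* is any algorithm, possibly randomized and adaptive, that knows all surrogates and makes evaluations. Its *cost* is the expected number of evaluations. It is *shared* if it evaluates all $K$ models on every observation that it uses.

A subsample tailored to the pair $e$ has its own sampling probabilities $q_{ie}$. One draw $I\sim q_{\cdot e}$ costs two evaluations and gives

$$Z_e=\tilde D_e+\frac{\pi_{Ie}-\tilde\pi_{Ie}}{q_{Ie}} .$$

We allow $q_{ie}=0$ only where $\pi_{ie}=\tilde\pi_{ie}$, so $Z_e$ is unbiased for $D_e$. Uniform probabilities give the difference estimator with replacement.

As in the anticipated variance of survey sampling (Godambe and Joshi, 1965; Isaki and Fuller, 1982), we describe the unknown array $\pi$ by a *working distribution*. It is known to the procedure and may have any dependence structure.

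**Definition 1.** Fix an integer $m_e\ge1$ for each pair. An *instance* consists of surrogates, a working distribution and probabilities $q_{ie}$, such that each $s_e^2=\mathbb E(Z_e-D_e)^2$ is positive and finite. A procedure is *pairwise accurate* if its estimates satisfy

$$\mathbb E(\hat D_e-D_e)^2\le s_e^2/m_e\qquad\text{for every pair }e .$$

Separate subsamples are pairwise accurate at cost $2\sum_em_e$. The optimal cost depends instead on

$$W=\max_T\sum_{e\in T}m_e ,$$

where $T$ ranges over the spanning trees on the $K$ models. If all $m_e=m$, then $W=(K-1)m$.

### 2.1 A Lower Bound

**Proposition 1.** *For all $(m_e)$ and $\varepsilon>0$ there is an instance in which every pairwise accurate procedure costs at least $(1-\varepsilon)2W$, and every shared one costs at least $(1-\varepsilon)KW$. The arrays in this instance are LOO terms of Bayesian models, and the surrogates can be taken to be the plpd, WAIC or truncated importance sampling, with any number of posterior draws.*

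All proofs are given in the supplement. In this instance, each edge of a maximum spanning tree has its own group of observations on which its two models disagree. A shared subsample must cover every group, and pays for $K$ models where two would suffice.

### 2.2 The Network Estimator

Let $\varphi\in\mathbb R^{K-1}$ have entries $\mathrm{elpd}_k-\mathrm{elpd}_K$, and write $D_e=x_e^\top\varphi$. Take $\nu_e\ge0$ independent copies $Z_{e,1},\dots,Z_{e,\nu_e}$ for each pair, and combine them by weighted least squares:

$$L=\sum_e\frac{\nu_e}{s_e^2}x_ex_e^\top,\qquad \hat\varphi=L^{-1}\sum_e\sum_{l=1}^{\nu_e}\frac{x_eZ_{e,l}}{s_e^2},\qquad \hat D_e=x_e^\top\hat\varphi .\tag{1}$$

To choose $\nu$, put $\tau_e=x_e^\top L^{-1}x_e/s_e^2$. Start with one draw on each edge of any spanning tree, and repeat the following moves in any order.

- If $\tau_e>1/m_e$, increase $\nu_e$ by one.
- If $\nu_e\ge1$ and $\tau_e<1/(m_e+1)$, decrease $\nu_e$ by one.

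The moves require no evaluations.

**Proposition 2.** *For any positive numbers $s_e$, the moves terminate with $\sum_e\nu_e\le W+K-1$. For each fixed array $\pi$, the estimator (1) is unbiased and*

$$\operatorname{Var}(\hat D_e\mid\pi)\le\frac{s_e^2}{m_e}\,\max_f\frac{\operatorname{Var}(Z_f\mid\pi)}{s_f^2}.$$

*With $s_e$ as in Definition 1, it is pairwise accurate.*

Thus wrong values of $s_e$ cause no bias, and upper bounds on the variances give a guarantee for the actual data. For equal $m_e$ and fractional $\nu_e$, the existence of such an allocation follows from the Kiefer–Wolfowitz theorem. The proposition adds integer sizes and the spanning tree bound, which Proposition 1 shows to be nearly exact.

**Corollary 3.** *The supremum over instances of the optimal cost of pairwise accuracy lies in $[2W,\,2(W+K-1)]$. For shared procedures it lies in $[KW,\,K(W+K-1)]$.*

### 2.3 Arbitrary Pairwise Procedures

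A single comparison can often be improved by stratification, sampling without replacement, adaptive allocation or shrinkage. Magnusson et al. (2020) suggest several of these as future work. Such procedures need not split into independent draws, and their biases can be correlated across pairs. We therefore need a design theorem without independence.

Let $J$ be finite, and let $X$ be a matrix of rank $d$ with rows $x_j^\top\in\mathbb R^d$, $j\in J$. Let $C$ be a positive semidefinite matrix indexed by $J$. Write $X_F$ for the rows in $F$, $C_F$ for the principal submatrix, and $r(F)=\operatorname{rank}X_F$. Call $S$ *spanning* if $r(S)=d$, and then put

$$R_j(S)=\min\{a^\top C_Sa:\ X_S^\top a=x_j\}.$$

In a linear model with error covariance $C$, this is the variance of the best linear unbiased estimator of the mean at $j$ from the observations in $S$.

**Proposition 4.** *For every $X$ and $C$ there is a random spanning set $S$ such that*

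$$\mathbb E R_j(S)\le C_{jj}\quad\text{for all }j\in J,\qquad\quad \mathbb E|S\cap F|\le2\,r(F)\quad\text{for all }F\subseteq J .$$

In particular $\mathbb E|S|\le2d$, whatever the correlations and the size of $J$. The bound for every $F$ lets us handle unequal costs.

**Proposition 5.** *Fix any working distribution. For each pair $e$, take any procedure of cost at most $2m_e$ whose output $Y_e$ estimates $D_e$ with finite mean squared error. There is a procedure that runs at most $2(K-1)$ of them on average, costs at most $4W$, and satisfies*

$$\mathbb E(\hat D_e-D_e)^2\le\mathbb E(Y_e-D_e)^2\qquad\text{for every }e .$$

*Which procedures it runs, and how it combines them, depends only on the joint second moments of the errors $Y_e-D_e$ and on its own random numbers.*

Any improvement for comparing two models therefore carries over to all pairs at a cost linear in $K$. The next result shows how much room the constant leaves.

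**Proposition 6.** *Let $C=I$, and let $S$ be any random spanning set with $\mathbb ER_j(S)\le1$ for all $j$.*

*(a) If the rows of $X$ are the vectors $x_e$ of all pairs among $K\ge3$ models, then $\mathbb E|S|\ge 3K/2-3$.*

*(b) For every $\varepsilon>0$ there are $d$ and $X$ for which necessarily $\mathbb E|S|\ge(2-\varepsilon)d$.*

*Remark.* Proposition 5 cannot hold separately for every array. Give each pair its own block of $m_e$ observations. Let its procedure evaluate both models there and trust the surrogates elsewhere. It is exact when $\pi=\tilde\pi$, and remains exact if one of its entries is changed. To match these procedures on every array, one must therefore read all $2\sum_em_e$ entries almost surely when $\pi=\tilde\pi$.

### 2.4 Variances of the Differences

The differences $D_e$ span only $K-1$ dimensions. The variances $\sigma_e^2$ have no such relations.

**Proposition 7.** *For all $(m_e)$ and $\varepsilon>0$ there are surrogates, a working distribution, and estimators of the $\sigma_e^2$ of cost at most $2m_e$ each, with the following property. Every procedure that matches all their mean squared errors costs at least $(1-\varepsilon)2\sum_em_e$, and every shared one costs at least $(1-\varepsilon)K\sum_em_e$.*

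Here separate subsamples are optimal, and sharing is worse than them by a factor of $K/2$.

*Remark.* A rougher estimate of $\sigma_e$ is free. The triangle inequality gives $|\sigma_e-\tilde\sigma_e|^2\le\sum_i(\pi_{ie}-\tilde\pi_{ie})^2$. If all $q_{ie}\le1/m_e$, this is at most $\mathbb E[(Z_e-\tilde D_e)^2\mid\pi]/m_e$.

### 2.5 Summary of Approach

1. Fit the $K$ models and compute their surrogates.
2. For each pair choose $m_e$, $q_{\cdot e}$ and $s_e^2$. By Cauchy–Schwarz, the best $q_{ie}$ is proportional to $\{\mathbb E(\pi_{ie}-\tilde\pi_{ie})^2\}^{1/2}$.
3. Find $\nu$ by the moves of Section 2.2.
4. For each pair draw $\nu_e$ observations, and evaluate only its two models on them.
5. Estimate all differences by (1).

### 2.6 Computational Cost

Table 1 collects the worst-case costs. Sharing is not always worse. When one sampling distribution suits all pairs, it costs $Km$, about half of our upper bound.

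| Target | Separate subsamples | Best shared procedure | Best procedure |
|---|---|---|---|
| All $D_e$ | $K(K-1)m$ | $K(K-1)m$ to $K(K-1)(m+1)$ | $2(K-1)m$ to $2(K-1)(m+1)$ |
| All $\sigma_e^2$ | $K(K-1)m$ | $K^2(K-1)m/2$ | $K(K-1)m$ |

*Table 1: Worst-case cost of matching tailored subsamples of $m$ independent draws.*

## 3 EXAMPLE

The same pattern appears in an ordinary nested family. Take $K-1$ groups of $g$ independent normal observations, with unit variance and group-specific means. Model $k$ gives the means of groups $1,\dots,k-1$ flat priors and fixes the others at zero. Use the plpd as surrogate. The LOO terms have closed forms here, so the example only illustrates the counts.

The surrogate is exact in a group with fixed mean. In a group with free mean, let $r_i$ be the residual from the group average. The normal predictive density gives

$$\pi_{ik}-\tilde\pi_{ik}=-\frac12\log\frac g{g-1}-\frac{r_i^2}{2(g-1)} .$$

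Consider two models $\ell$ steps apart, and let $g\to\infty$. By the law of large numbers, a uniform draw from the $\ell$ groups where they differ has limiting variance $\ell^2/2$. A uniform draw from all observations has limiting variance $\frac32(K-1)\ell-\ell^2$. A simple random subsample therefore needs $(3K-5)m$ observations to match $m$ tailored draws for neighboring models.

Now take $m$ tailored draws for each neighboring pair, and add the estimates along the chain. The variance at distance $\ell$ is $\ell/(2m)\le\ell^2/(2m)$, so all pairs are matched. Table 2 compares the costs.

| Design | Evaluations |
|---|---|
| Shared simple random subsample | 110,000 |
| Shared subsample, $m$ draws per group | 38,000 |
| Separate subsample for each pair | 38,000 |
| Network of neighboring pairs | 3,800 |

*Table 2: Costs for $K=20$ and $m=100$, computed from the limiting variances.*

## 4 CONCLUSIONS

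When exact terms are the main expense and error variances can be anticipated, a shared subsample can be improved by a factor of about $K/2$ in worst-case cost, and by no more. The gain comes from sampling on a network of pairs and combining the results by least squares.

Two questions remain. For pairs of models, the best asymptotic constant in the bound $\mathbb E|S|\le2(K-1)$ is known only to lie between $3/2$ and $2$. Also, Proposition 4 uses a fixed point theorem, and an efficient construction would be useful.

## References

Bailey, R. A. and Cameron, P. J. (2009). Combinatorics of optimal designs. *Surveys in Combinatorics*.

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.

Dereziński, M., Liang, F. and Mahoney, M. (2020). Bayesian experimental design using regularized determinantal point processes. *AISTATS*.

Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.

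Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.*

Hansen, M. H. and Hurwitz, W. N. (1943). On the theory of sampling from finite populations. *Ann. Math. Statist.*

Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR*.

Isaki, C. T. and Fuller, W. A. (1982). Survey design under the regression superpopulation model. *JASA*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*

Madan, V., Singh, M., Tantipongpipat, U. and Xie, W. (2019). Combinatorial algorithms for optimal design. *COLT*.

Magnusson, M., Andersen, M. R., Jonasson, J. and Vehtari, A. (2019). Bayesian leave-one-out cross-validation for large data. *ICML*.

Magnusson, M., Andersen, M. R., Jonasson, J. and Vehtari, A. (2020). Leave-one-out cross-validation for Bayesian model comparison in large data. *AISTATS*.

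Nikolov, A., Singh, M. and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.

Pázman, A., Hainy, M. and Müller, W. G. (2022). A convex approach to optimum design of experiments with correlated observations. arXiv:2103.02989.

Sawade, C., Landwehr, N. and Scheffer, T. (2012). Active comparison of prediction models. *NIPS*.

Schaden, D. and Ullmann, E. (2020). On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*

Schnabel, T., Swaminathan, A., Frazier, P. and Joachims, T. (2016). Unbiased comparative evaluation of ranking functions. arXiv:1604.07209.

Sivula, T., Magnusson, M., Matamoros, A. A. and Vehtari, A. (2020). Uncertainty in Bayesian leave-one-out cross-validation based model comparison. arXiv:2008.10296.

Tremblay, N., Barthelmé, S., Usevich, K. and Amblard, P.-O. (2023). Extended L-ensembles: a new representation for determinantal point processes. *Ann. Appl. Probab.*

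Vehtari, A. and Bockting, F. (2026). When can we trust Bayesian cross-validation computation? Diagnostics and new methods. arXiv:2611.41286.

Vehtari, A., Gelman, A. and Gabry, J. (2017). Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. *Stat. Comput.*

Xu, H. (2019). Optimal measurement network of pairwise differences. arXiv:1906.08599.

# SUPPLEMENTARY MATERIAL

## Proofs

We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

### Proof of Propositions 1 and 7

**Lemma 8.** *Any arrays with $\pi_{ik}\le\tilde\pi_{ik}$ are the LOO terms and surrogates of $K$ Bayesian models. The data, likelihoods and full posteriors of these models do not depend on $\pi$.*

*Proof.* In model $k$, let $z_1,\dots,z_n$ be independent binary parameters with $P(z_i=0)=\exp(\pi_{ik}-\tilde\pi_{ik})$. If $z_i=0$, let $y_i$ be uniform on the interval of length $\exp(-\tilde\pi_{ik})$ centered at zero. Otherwise let it be uniform on $(1,2)$. Observe $y_i=0$ for all $i$.

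The posterior is the point mass at $z=0$, where observation $i$ has log likelihood $\tilde\pi_{ik}$. Each of the listed surrogates therefore equals $\tilde\pi_{ik}$. When $y_i$ is left out, $z_i$ has its prior distribution, so the LOO term is $\pi_{ik}$. ∎

Split the observations into groups $G_t$ of size $g\ge2$. Take independent variables $\mu_t\sim N(0,g)$, $\eta_i\sim N(0,1)$ and $c_i\sim N(0,g^2)$. Put $\zeta_i=\mu_t+\eta_i$ for $i\in G_t$. For fixed $\gamma_{ik}\in\{-1,0,1\}$ and $B>0$, define

$$\pi^\circ_{ik}=\tilde\pi_{ik}-B+c_i+\gamma_{ik}\zeta_i,\qquad \pi_{ik}=\min(\pi^\circ_{ik},\tilde\pi_{ik}).\tag{2}$$

Lemma 8 applies to $\pi$. The differences $\pi^\circ_{ie}$ do not depend on $B$, and $\pi_{ie}\to\pi^\circ_{ie}$ in $L^4$ as $B\to\infty$.

**Lemma 9.** *Suppose that a procedure estimates $\mu_t$ with root mean squared error at most $m^{-1/2}+2g^{-1/2}$. Let $N_t$ count the observations in $G_t$ on which it evaluates at least two models. Then*

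$$\mathbb EN_t\ge(m^{-1/2}+2g^{-1/2})^{-2}-2/g ,$$

*and the right side tends to $m$ as $g\to\infty$.*

*Proof.* Let each evaluation reveal $\pi^\circ_{ik}$, which determines $\pi_{ik}$. Condition on the random numbers of the procedure. The event that it evaluates exactly a given set $Q$ of entries is determined by the values in $Q$. Hence the conditional law of $\mu_t$, given everything revealed, is the Gaussian law that we would obtain with $Q$ fixed in advance.

We bound its precision. The prior contributes $1/g$, and other groups contribute nothing. The rows in $G_t$ are independent given $\mu_t$, so their contributions add. Each contributes at most $1$, being a function of $(c_i,\zeta_i)$. A row with one evaluated entry contributes at most $1/(1+g^2)$. The precision is thus at most $N_t+2/g$. By Jensen's inequality, the mean squared error is at least $1/(\mathbb EN_t+2/g)$. ∎

*Proof of Proposition 1.* Let $T$ be a maximum spanning tree, and take one group $G_t$ for each edge $t=\{a,b\}\in T$, $a<b$. Put $\tilde\pi=0$. For $i\in G_t$, let $\gamma_{ik}=1$ if $k$ lies in the component of $T-t$ containing $a$, and $\gamma_{ik}=0$ otherwise.

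The two ends of $t$ lie on the same side of every other tree edge. Hence $\pi_{it}=0$ outside $G_t$, while $\pi^\circ_{it}=\zeta_i$ on $G_t$. Let $q_{\cdot t}$ be uniform on $G_t$. For pairs outside $T$, use the uniform distribution on all observations.

For the array $\pi^\circ$, all $s_e$ are positive, $s_t^2=g^2(1-1/g)$, and $\|D_t/g-\mu_t\|=g^{-1/2}$. For large $B$, the array $\pi$ therefore has positive $s_e$ and satisfies

$$s_t\le g,\qquad\|D_t/g-\mu_t\|\le2g^{-1/2}.$$

A pairwise accurate procedure then has $\|\hat D_t/g-\mu_t\|\le m_t^{-1/2}+2g^{-1/2}$. If $g$ was chosen large enough, Lemma 9 gives $\sum_t\mathbb EN_t\ge(1-\varepsilon)W$. Each counted observation costs at least two evaluations, and $K$ evaluations in a shared procedure. ∎

*Proof of Proposition 7.* Take one group $G_e$ for every pair $e=\{a,b\}$, $a<b$, with $g$ even. Choose signs $\kappa_i$ that sum to zero in each group, and a number $H>0$. For $i\in G_e$, use (2) with

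$$\tilde\pi_{ik}=H\kappa_i\mathbf 1\{k=a\},\qquad\gamma_{ik}=\kappa_i\mathbf 1\{k=b\}.$$

On $G_e$ we have $\pi^\circ_{ie}=\kappa_i(H-\zeta_i)$. On any other group, $\pi^\circ_{ie}$ is $0$, $\pm H\kappa_i$ or $\pm\kappa_i\zeta_i$, with the same form throughout the group. The sum $\sum_i\pi^\circ_{ie}$ does not depend on $H$. Thus, for $\pi^\circ$,

$$\sigma_e^2=\tilde\sigma_e^2-2H\sum_{i\in G_e}\zeta_i+V_e ,$$

where $V_e$ is square integrable and does not depend on $H$ or $B$.

The estimator for $e$ draws $I_1,\dots,I_{m_e}$ independently and uniformly from $G_e$, and returns

$$\tilde\sigma_e^2+\frac{2g}{m_e}\sum_l\tilde\pi_{I_le}(\pi_{I_le}-\tilde\pi_{I_le}).$$

For $\pi^\circ$, its root mean squared error is at most $2Hg\sqrt{(1-1/g)/m_e}+\|V_e\|$. Take $H$ large and then $B$ large. For $\pi$, the error is then at most $2Hg\,m_e^{-1/2}$, and

$$\big\|(\tilde\sigma_e^2-\sigma_e^2)/(2Hg)-\mu_e\big\|\le2g^{-1/2}.$$

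Any procedure that matches these estimators therefore yields estimates of all $\mu_e$ as in Lemma 9. For large $g$ we get $\sum_e\mathbb EN_e\ge(1-\varepsilon)\sum_em_e$, and we count evaluations as before. ∎

### Proof of Proposition 2 and Corollary 3

For a set $F$ of pairs, the rank $r(F)$ of the vectors $x_e$, $e\in F$, is the size of a largest forest in $F$. We use a standard property of the greedy algorithm.

**Lemma 10.** *If $z_e\ge0$ and $\sum_{e\in F}z_e\le r(F)$ for all $F$, then $\sum_em_ez_e\le W$.*

*Proof.* Let $F_h=\{e:m_e\ge h\}$. Kruskal's maximum spanning tree has exactly $r(F_h)$ edges in $F_h$. Hence $\sum_em_ez_e=\sum_{h\ge1}\sum_{e\in F_h}z_e\le\sum_{h\ge1}r(F_h)=W$. ∎

*Proof of Proposition 2.* Consider

$$\Phi(\nu)=\log\det L-\sum_e\nu_e\log(1+1/m_e).$$

Increasing or decreasing $\nu_e$ multiplies $\det L$ by $1+\tau_e$ or $1-\tau_e$. Each move therefore keeps $L$ nonsingular and strictly increases $\Phi$. Since $\det L$ is a polynomial in $\nu$, only finitely many $\nu$ exceed the initial value of $\Phi$. So the moves terminate.

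At termination, $\tau_e\le1/m_e$ for all $e$, and $(m_e+1)\tau_e\ge1$ whenever $\nu_e\ge1$. Put $z_e=\nu_e\tau_e$, and let $L_F$ be the part of $L$ contributed by the pairs in $F$. The matrix $L^{-1/2}L_FL^{-1/2}$ has rank at most $r(F)$ and eigenvalues in $[0,1]$. Its trace is $\sum_{e\in F}z_e$, so Lemma 10 applies. Since also $\sum_ez_e=K-1$,

$$\sum_e\nu_e\le\sum_e(m_e+1)z_e\le W+K-1 .$$

Unbiasedness follows from $\mathbb E(Z_e\mid\pi)=x_e^\top\varphi$. With $v_f=\operatorname{Var}(Z_f\mid\pi)$, independence gives

$$\operatorname{Cov}(\hat\varphi\mid\pi)=L^{-1}\Big(\sum_f\frac{\nu_fv_f}{s_f^4}x_fx_f^\top\Big)L^{-1}\preceq\Big(\max_f\frac{v_f}{s_f^2}\Big)L^{-1}.$$

If $\mathbb Ev_f=s_f^2$ for all $f$, the expectation of this covariance is $L^{-1}$. Both variance claims now follow from $x_e^\top L^{-1}x_e=s_e^2\tau_e\le s_e^2/m_e$. ∎

Corollary 3 follows from Propositions 1 and 2. For its shared upper bound, evaluate all $K$ models on every observation drawn.

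### Proof of Propositions 4 and 5

We sample from an extended L-ensemble (Tremblay et al., 2023). Step 1 adapts a determinant calculation used for independent errors by Nikolov et al. (2019) and Dereziński et al. (2020). It bounds the variances by those of a virtual noise model. Steps 2 and 3 choose the virtual noise so that all variance and size constraints hold together.

*Proof of Proposition 4.* First assume that $C$ is positive definite. For positive weights $\omega_j$, let $\Omega=\operatorname{diag}(\omega)$ and $\omega^S=\prod_{j\in S}\omega_j$. Define

$$M_S=X_S^\top C_S^{-1}X_S,\qquad M=X^\top(C+\Omega^{-1})^{-1}X ,$$

with $M_\emptyset=0$ and $\det C_\emptyset=1$. By the Gauss–Markov theorem, $R_j(S)=x_j^\top M_S^{-1}x_j$ for spanning $S$, and

$$\rho_j(\omega):=x_j^\top M^{-1}x_j=\min\{a^\top(C+\Omega^{-1})a:\ X^\top a=x_j\}.\tag{3}$$

Taking $a$ to be the unit vector $1_j$ shows that $\rho_j\le C_{jj}+1/\omega_j$.

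**Step 1: variances.** For every symmetric $d\times d$ matrix $\Gamma$,

$$\sum_{S\subseteq J}\omega^S\det C_S\,\det(\Gamma+M_S)=\det(I+\Omega C)\,\det(\Gamma+M).\tag{4}$$

To see this, take $\Gamma$ positive definite and put $G=C+X\Gamma^{-1}X^\top$. By the matrix determinant lemma, the left side is $\det\Gamma\sum_S\omega^S\det G_S$ and the right side is $\det\Gamma\,\det(I+\Omega G)$. These agree by expansion in principal minors. Both sides are polynomials in $\Gamma$, so (4) holds in general.

Let $P_\omega(S)$ be proportional to $\omega^S\det C_S\det M_S$. This distribution is supported on spanning sets. Put $\Gamma=t\,x_jx_j^\top$ in (4), and use

$$\det(A+t\,x_jx_j^\top)=\det A+t\,x_j^\top\operatorname{adj}(A)x_j .$$

The constant terms give the normalizing constant $\det(I+\Omega C)\det M$. In the coefficients of $t$, sets that do not span contribute nonnegative terms, since $\operatorname{adj}(M_S)\succeq0$. Dropping those terms gives

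$$\mathbb E_\omega R_j(S)\le\rho_j(\omega).\tag{5}$$

**Step 2: sizes.** We claim that whenever $X^\top a=x_j$,

$$P_\omega(j\in S)\le\omega_j\big[(1_j-a)^\top C(1_j-a)+a^\top\Omega^{-1}a\big].\tag{6}$$

Let $G=C+XX^\top/\lambda$. The distribution proportional to $\omega^S\det G_S$ is also proportional to $\omega^S\det C_S\det(\lambda I+M_S)$, so it tends to $P_\omega$ as $\lambda\downarrow0$. Differentiating $\log\det(I+\Omega G)$ shows that it includes $j$ with probability $\omega_jU_{jj}$, where $U=(G^{-1}+\Omega)^{-1}$.

The matrix $U$ is the conditional covariance of $u\sim N(0,G)$ given $u+v$, where $v\sim N(0,\Omega^{-1})$ is independent of $u$. Hence

$$U_{jj}\le\mathbb E\{u_j-a^\top(u+v)\}^2=(1_j-a)^\top G(1_j-a)+a^\top\Omega^{-1}a .$$

Since $X^\top(1_j-a)=0$, we may replace $G$ by $C$ on the right. Letting $\lambda\downarrow0$ proves (6).

Choosing the minimizer of (3) in (6) gives

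$$P_\omega(j\in S)\le2\omega_j(C_{jj}+\rho_j).\tag{7}$$

Next fix $F\subseteq J$. Let $\Pi$ be the orthogonal projection of $\mathbb R^F$ onto the column space of $\Omega_F^{1/2}X_F$, and let $\bar C=\Omega_F^{1/2}C_F\Omega_F^{1/2}$. For $j\in F$, the vector $a_j=\omega_j^{-1/2}\Omega_F^{1/2}\Pi1_j$, extended by zeros, satisfies $X^\top a_j=x_j$. Substituting these vectors in (3) and (6) and summing gives

$$\sum_{j\in F}\omega_j\rho_j\le\operatorname{tr}(\Pi\bar C)+r(F),\qquad \mathbb E_\omega|S\cap F|\le\operatorname{tr}((I-\Pi)\bar C)+r(F).$$

If $\rho_j\ge C_{jj}$ on $F$, the first left side is at least $\operatorname{tr}\bar C$. The first inequality then gives $\operatorname{tr}((I-\Pi)\bar C)\le r(F)$. Therefore

$$\rho_j\ge C_{jj}\ \text{ for all }j\in F\quad\Longrightarrow\quad\mathbb E_\omega|S\cap F|\le2r(F).\tag{8}$$

**Step 3: choice of weights.** Fix $0<\delta<1$. On the cube $[\delta,1/\delta]^J$, replace each $\omega_j$ by the point of $[\delta,1/\delta]$ nearest to

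$$\omega_j+\rho_j(\omega)-C_{jj}-2\delta .$$

This map is continuous, so it has a fixed point by Brouwer's theorem. No coordinate of the fixed point equals $1/\delta$, because there $\rho_j\le C_{jj}+\delta$ and the map would decrease it. It follows that $\rho_j\le C_{jj}+2\delta$ for all $j$, with equality whenever $\omega_j>\delta$.

By (5), $\mathbb E_\omega R_j(S)\le C_{jj}+2\delta$. For any $F$, apply (8) to its elements with $\omega_j>\delta$, and (7) to the rest. This gives

$$\mathbb E_\omega|S\cap F|\le2r(F)+4\delta\sum_{j\in J}(C_{jj}+\delta).$$

The distributions on spanning sets form a compact simplex. Any limit point as $\delta\downarrow0$ has the required properties.

For singular $C$, apply the result to $C+\eta I$. This change can only increase each $R_j(S)$, so a limit point as $\eta\downarrow0$ completes the proof. ∎

*Proof of Proposition 5.* Let the pairwise procedures use independent random numbers on the same array. Put $\xi_e=Y_e-x_e^\top\varphi$ and $C=\mathbb E\,\xi\xi^\top$.

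For each spanning $S$ there is one matrix $A_S$ with $A_SX_S=I$ and $\mathbb E(x_e^\top A_S\xi_S)^2=R_e(S)$ for all $e$. To construct it, take any left inverse $A$ of $X_S$. Subtract from each coordinate of $A\xi_S$ its $L^2$ projection on $\{b^\top\xi_S:X_S^\top b=0\}$. The result has the form $A_S\xi_S$ with $A_SX_S=I$. It is optimal in every direction because projection is linear.

Draw $S$ from Proposition 4, independently of everything else. Run the procedures in $S$, and return $\hat D_e=x_e^\top A_SY_S$. Its error is $x_e^\top A_S\xi_S$, so its mean squared error is $\mathbb ER_e(S)\le C_{ee}$. The expected number of runs is at most $2(K-1)$. Lemma 10 with $z_e=P(e\in S)/2$ bounds the cost by $\sum_e2m_eP(e\in S)\le4W$. ∎

### Proof of Proposition 6

(a) We use the classical link between designs and electrical networks (Bailey and Cameron, 2009). View $S$ as a connected graph with $N$ edges and Laplacian $\Lambda$. The average of $R_e(S)$ over all pairs is $2\operatorname{tr}\Lambda^+/(K-1)$.

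For a vertex $u$, let $f_u$ equal $1$ at $u$, $1/\deg v$ at each neighbor $v$, and $0$ elsewhere. Let $\bar f_u$ be its mean. Using $(\alpha-\beta)^2\le\alpha^2+\beta^2$ for $\alpha,\beta\ge0$ on the edges that avoid $u$, we get

$$f_u^\top\Lambda f_u\le\sum_{v\sim u}(1-1/\deg v).$$

Hence $\sum_uf_u^\top\Lambda f_u\le2N-K$. Also $\sum_u(1-\bar f_u)=K-2$. Cauchy–Schwarz gives $(1-\bar f_u)^2\le\Lambda^+_{uu}\,f_u^\top\Lambda f_u$, and a second application gives

$$(K-2)^2\le(2N-K)\operatorname{tr}\Lambda^+ .$$

By the hypothesis and Jensen's inequality, $2\mathbb EN-K\ge2(K-2)^2/(K-1)\ge2(K-3)$.

(b) Fix $\alpha=1/p$ with an integer $p\ge2$, and let $d$ be a large multiple of $p$. Let $X$ have $d^3$ rows of independent standard normal entries. The expected squared Frobenius norm of $X^\top X/d^3-I$ is $(d+1)/d^2$. So $X^\top X/d^3\succeq(1-\alpha)I$ with probability tending to one.

Split the columns into $p$ blocks of size $\alpha d$. For a set $S$ of $N\ge d$ rows, let $h_k$ be the distance from column $k$ of $X_S$ to the span of the columns outside its block. The sum of $h_k^2$ over one block is chi-squared with $\alpha d(N-d+\alpha d)\ge\alpha^2dN$ degrees of freedom. By the Chernoff bound, it exceeds $1+\alpha$ times its mean with probability at most $\exp(-\alpha^4dN/8)$.

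There are $p$ blocks and at most $d^{3N}$ sets of size $N$. For large $d$, a union bound over all $N\ge d$ therefore gives an $X$ with $X^\top X/d^3\succeq(1-\alpha)I$ and

$$\sum_kh_k^2\le(1+\alpha)\,d\,(N-d+\alpha d)\qquad\text{for all }S\text{ with }|S|=N\ge d .$$

For spanning $S$, the $k$th diagonal entry of $(X_S^\top X_S)^{-1}$ is the inverse squared distance from column $k$ to the span of all other columns. It is thus at least $h_k^{-2}$. Since $\sum_kh_k^{-2}\ge d^2/\sum_kh_k^2$,

$$\frac1{d^3}\sum_jR_j(S)\ge(1-\alpha)\operatorname{tr}(X_S^\top X_S)^{-1}\ge\frac{(1-\alpha)d}{(1+\alpha)(N-d+\alpha d)} .$$

The hypothesis and Jensen's inequality give $\mathbb E|S|\ge(2-3\alpha)d$. Take $\alpha\le\varepsilon/3$. ∎
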